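\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\DeclareMathOperator{\lev}{lev}

\begin{document}

\title{A Short Derivation of the Analytical Forms for Most Likely Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a non-negative matrix is known only through the values of, or bounds on, its total, its row and column sums, or some of its elements. Oikonomou found the most likely such matrix, in the continuous (Stirling) approximation, for nine types of information. We give a short elementary proof of all nine solutions. They are instances of three formulas, and each formula is verified by the same linear test, which rests only on $\ln z\le z-1$. There are no multipliers to solve for and no active constraints to identify.

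When the information is symmetric and fixes diagonal elements or blocks, the solution is expressed, as in the original, through the root of one equation. If each block carries less than a third of the unassigned total, two substitutions show that the root exists and sharpen the known upper bound on it. The known lower bound needs a correction when only part of the diagonal is fixed.
\end{abstract}

\section{Introduction}

Let $x_{ij}$ be the amount of traffic sent from origin $i$ to destination $j$, or the number of objects in cell $(i,j)$ of a contingency table. Often the matrix $X=(x_{ij})$ cannot be observed, and all we have is some constraints on it, such as how much each origin can send. We call a non-negative matrix satisfying the constraints \emph{feasible}. One way to choose among the feasible matrices is to take the one that can be formed in the most ways by placing labelled units in the cells. Oikonomou \cite{Oik12} determined this matrix analytically for nine types of constraints. That list, reproduced in Table~\ref{tab}, is the main result of his paper, and our purpose is to prove it more simply.

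\paragraph{Most likely matrices and entropy}
Write $|X|$ for the sum of the elements of an array or vector, and $x_{i\cdot}$, $x_{\cdot j}$ for row and column sums. An integer array can be formed in $|X|!/\prod_e x_e!$ ways, where $e$ runs over the cells. Replacing $\ln x!$ by $x\ln x-x$ turns the logarithm of this number into
\begin{equation}\label{G}
G(X)=\sum_{e:\,x_e>0}x_e\ln\frac{|X|}{x_e}.
\end{equation}
The formulas of \cite{Oik12} are for the \emph{real} feasible matrix that maximizes $G$, and this is what ``most likely'' means below. If the constraints determine $|X|$, it is the maximum entropy matrix. We will not need to treat known and unknown totals separately.

\paragraph{Summary and background}
In \S\ref{sec:sums} we give the linear test and obtain six of the nine solutions from one formula. Bounds on individual elements are the subject of \S\ref{sec:elem}. In \S\ref{sec:symm} a third formula covers symmetric information with a partly fixed diagonal or with fixed diagonal blocks, in two or three dimensions. It holds whenever a certain equation in one unknown has a root, and we locate this root under the ``one third'' hypothesis of \cite{Oik12}. The auxiliary statements are proved in the Appendix. No result of \cite{Oik12} is used.

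The only earlier proof of the whole list that we know is the original one. It establishes the concavity of $G$ from the Hessian and then solves the Karush--Kuhn--Tucker (KKT) equations case by case. Further arguments show which bounds are attained and count the active constraints, and two auxiliary extremal problems locate the root. The later paper \cite{Oik16} develops the general theory of $G$, including uniqueness of the maximizer, and again describes the solution by multipliers.

Several of our ingredients are known. Checking a proposed entropy maximizer by Gibbs' inequality is a textbook method \cite[\S12.1]{CT06}; for convex constraint sets see \cite{Csi75}, \cite{Top79}. Lemma~\ref{le:test} is this method with the total left free. The maximum entropy probability vector under interval constraints was computed in \cite{AM03}, and its form (\ref{lev}) is derived from the KKT conditions in \cite[Proposition 6]{VDP26}. Product-form tables with a missing diagonal are classical in statistics \cite{Goo68}, \cite{Wag70}, and we take from \cite{Oik12} the idea of using one quadratic per block to reach an equation in one unknown.

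The simplification comes from two observations. First, a single linear inequality for vectors, Lemma~\ref{le:lev}, can be added over the two margins or over the rows, and it selects the total and the active constraints at the same time. Second, the equation for fixed blocks can be written in the form (\ref{root}), from which feasibility, optimality, and the position of the root each follow in a few lines.

\section{Bounds on total, row, and column sums}\label{sec:sums}

We begin with the test used throughout. In each problem $\hat X$ is the proposed solution and $s=|\hat X|>0$ is its total. For non-negative arrays $y,z$ of the same shape, with all $z_e\le s$, put
\[
L(y,z)=\sum_e y_e\ln\frac{s}{z_e}\in[0,\infty],
\]
where $\ln(s/0)=\infty$ and $0\cdot\infty=0$. This is linear in $y$, and $L(\hat X,\hat X)=G(\hat X)$.

\begin{lemma}\label{le:test}
If $\hat X$ is feasible and $L(X,\hat X)\le L(\hat X,\hat X)$ for every feasible $X$, then $\hat X$ is most likely. If moreover $\hat X$ has at least two non-zero elements, it is the only most likely array.
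\end{lemma}

All three theorems are proved by this test, so the uniqueness statement applies to each of them.

\subsection{Vectors}

Take bounds $0\le a_i\le b_i\le\infty$ and a finite $c$ with $|a|\le c\le|b|$. The \emph{level vector} with bounds $a,b$ and total $c$ is
\begin{equation}\label{lev}
\hat y_i=\min\bigl(\max(t,a_i),\,b_i\bigr),\qquad\text{with $t\in[0,c]$ chosen so that $|\hat y|=c$.}
\end{equation}
Such a $t$ exists because $|\hat y|$ is continuous in $t$, equals $|a|\le c$ at $t=0$, and equals $\sum_i\min(c,b_i)\ge c$ at $t=c$. Each $\hat y_i$ is non-decreasing in $t$, so all admissible $t$ give the same vector.

\begin{lemma}\label{le:lev}
Let $\hat y$ be the level vector with bounds $a,b$ and total $c\le s$. If $a\le y\le b$ and $|y|\le c$, then $L(y,\hat y)\le L(\hat y,\hat y)$.
\end{lemma}

The reason is that $y$ can exceed $\hat y$ only where $\hat y_i\ge t$, and can fall short of it only where $\hat y_i\le t$.

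\subsection{Matrices}

Suppose our information about the $n\times m$ matrix $X$ is
\begin{equation}\label{margins}
u_i'\le x_{i\cdot}\le u_i,\qquad v_j'\le x_{\cdot j}\le v_j,\qquad S'\le|X|\le S,
\end{equation}
with all bounds non-negative. A known sum has equal lower and upper bounds, and an unconstrained one has bounds $0$ and $\infty$.

\begin{theorem}\label{th:sums}
Assume that (\ref{margins}) can be satisfied and that $s=\min(S,|u|,|v|)$ is positive and finite. Let $R$ and $C$ be the level vectors of total $s$ with bounds $u',u$ and $v',v$ respectively. Then the matrix
\[
\hat x_{ij}=R_iC_j/s
\]
is most likely.
\end{theorem}

\begin{proof}
Any feasible $X$ has $\max(S',|u'|,|v'|)\le|X|\le s$. So $R$ and $C$ exist, and $\hat X$, which has margins $R,C$ and total $s$, is feasible. Since $s/\hat x_{ij}=(s/R_i)(s/C_j)$,
\[
L(X,\hat X)=\sum_i x_{i\cdot}\ln\frac s{R_i}+\sum_j x_{\cdot j}\ln\frac s{C_j}.
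\]
By Lemma~\ref{le:lev} each of the two sums is largest at $X=\hat X$, and Lemma~\ref{le:test} applies.
\end{proof}

\begin{example}\label{ex:six}
Write $\lev(b;c)$ for the level vector with bounds $0,b$ and total $c$. If $b_1\le\dots\le b_n$, the function $\sum_i\min(t,b_i)$ increases strictly up to $t=b_n$ and has the value $b_1+\dots+b_j+(n-j)b_j$ at $t=b_j$. Let $k$ be the last $j$ for which this value is at most $c$, or $0$ if there is none. Then $\lev(b;c)=b$ if $k=n$, and otherwise
\[
\lev(b;c)=(b_1,\dots,b_k,t,\dots,t),\qquad t=\frac{c-(b_1+\dots+b_k)}{n-k}.
\]
Six solutions of \cite{Oik12} can now be read off from Theorem~\ref{th:sums}.
\begin{enumerate}
\item[(a)] Row sums $u$ and the first $\ell$ column sums $v_1,\dots,v_\ell$ given: $s=|u|$ and $R=u$. Here $C_j=v_j$ for $j\le\ell$, and $C_j=(s-v_1-\dots-v_\ell)/(m-\ell)$ for $j>\ell$.
\item[(b)] Row sums at most $u$: $s=|u|$, $R=u$, $C_j=s/m$. So $\hat x_{ij}=u_i/m$.\footnote{In (3.2) of \cite{Oik12} the denominator is misprinted as $n$.}
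\item[(c)] Total $s$ given, row sums at most $u$: $R=\lev(u;s)$, $C_j=s/m$.
\item[(d)] Total at most $S$, row sums at most $u$: as in (c), with $s=\min(S,|u|)$.
\item[(e)] Row sums at most $u$ and column sums at most $v$, where by symmetry we may take $|u|\le|v|$: $s=|u|$, $R=u$, $C=\lev(v;s)$.
\item[(f)] Total $s$ given, row $i$ and column $i$ each summing to at most $u_i$: $R=C=\lev(u;s)$.
\end{enumerate}
\end{example}

\section{Bounds on row sums and on single elements}\label{sec:elem}

Now let the information be $x_{i\cdot}\le u_i$ and $x_{ij}\le w_{ij}$ for all $i,j$, with non-negative bounds. Row $i$ can then sum to at most $c_i=\min(u_i,w_{i\cdot})$.

\begin{theorem}\label{th:elem}
Assume that $s=\sum_i c_i$ is positive and finite. Then the matrix $\hat X$ whose $i$th row is $\lev\bigl((w_{i1},\dots,w_{im});c_i\bigr)$ is most likely.
\end{theorem}

\begin{proof}
$\hat X$ is feasible and has total $s$. For a feasible $X$, apply Lemma~\ref{le:lev} to each row, with $c=c_i\le s$, and add. The result is the hypothesis of Lemma~\ref{le:test}.
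\end{proof}

Although $G$ couples the rows through $|X|$, the linear function $L$ does not. This is why the rows can be treated one at a time.

\section{Symmetric information with fixed diagonal blocks}\label{sec:symm}

\subsection{The solution}

Let $X$ be $n\times n$, and let $I_1,\dots,I_m$ be disjoint non-empty subsets of $\{1,\dots,n\}$, the \emph{blocks}. They need not cover all the indices. Write $B_i$ for the block containing $i$, with $B_i=\emptyset$ if there is none. The information is
\begin{equation}\label{blocks}
x_{ij}=w_{ij}\quad(j\in B_i),\qquad x_{i\cdot}\le u_i,\qquad x_{\cdot i}\le u_i,
\end{equation}
and \emph{any or all of the inequalities may be replaced by equalities}. The data are finite and non-negative, and symmetric in the sense that $\sum_{j\in B_i}w_{ij}=\sum_{j\in B_i}w_{ji}$. Call this sum $w_i$, and assume that $w_i\le u_i$ for all $i$, strictly for some $i$. Put
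\[
s=|u|,\qquad r_i=\frac{u_i-w_i}{s},\qquad \sigma=\sum_i r_i,\qquad \rho_i=\sum_{j\in B_i}r_j,\qquad\rho=\max_i\rho_i .
\]
Thus $\sigma$ is the fraction of the total still unassigned, and $\rho$ is the weight of the heaviest block. For positive $\lambda\ge2\sqrt\rho$ consider the equation
\begin{equation}\label{root}
\lambda=\sum_i\frac{r_i}{d_i},\qquad\text{where}\quad d_i=\frac{\lambda+\sqrt{\lambda^2-4\rho_i}}2 .
\end{equation}
Note that $d_i$ is constant on each block, that $\lambda/2\le d_i\le\lambda$, and that $d_i(\lambda-d_i)=\rho_i$. The $d_i$ increase with $\lambda$, so (\ref{root}) has at most one root.

\begin{theorem}\label{th:blocks}
If $\lambda$ is a root of (\ref{root}), then the matrix with the prescribed blocks and with
\begin{equation}\label{sol}
\hat x_{ij}=s\,\frac{r_ir_j}{d_id_j}\qquad(j\notin B_i)
\end{equation}
is most likely under (\ref{blocks}).
\end{theorem}

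\begin{proof}
Put $\lambda_i=r_i/d_i$. These numbers sum to $\lambda$, and
\begin{equation}\label{id}
\sum_{j\in B_i}\lambda_j=\frac{\rho_i}{d_i}=\lambda-d_i,\qquad\text{so}\qquad\sum_{j\notin B_i}\lambda_j=d_i .
\end{equation}
Hence row $i$ of $\hat X$ sums to $w_i+s\lambda_id_i=u_i$, and so does column $i$. Thus $\hat X$ is feasible, with total $s$.

If $i$ is in a block, then $\lambda_i\le\lambda-d_i\le d_i$; if not, $\lambda_i\le\lambda=d_i$. Either way $\lambda_i^2\le\lambda_id_i=r_i\le1$. Now $s/\hat x_{ij}=1/(\lambda_i\lambda_j)$ outside the blocks, so for feasible $X$
\[
L(X,\hat X)=K+\sum_i\,(x_{i\cdot}+x_{\cdot i}-2w_i)\ln\frac1{\lambda_i},
\]
where the constant $K$ is the contribution of the fixed elements. The logarithms are non-negative, and $\hat X$ makes every row and column sum as large as allowed. So Lemma~\ref{le:test} applies.
\end{proof}

To recover the forms given in \cite{Oik12}, let $q_k=\sum_{i\in I_k}r_i$, and let $q_0$ be the sum of the $r_i$ outside all blocks. Block $I_k$ contributes $\frac\lambda2\bigl(1-\sqrt{1-4q_k/\lambda^2}\bigr)$ to the sum in (\ref{root}), and the indices outside the blocks contribute $q_0/\lambda$. So (\ref{root}) is equivalent to
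\begin{equation}\label{old}
\sum_{k=1}^m\sqrt{1-4q_k/\lambda^2}-\frac{2q_0}{\lambda^2}=m-2 .
\end{equation}
Likewise $1/d_i=\frac{\lambda}{2q_k}\bigl(1-\sqrt{1-4q_k/\lambda^2}\bigr)$ for $i\in I_k$ when $q_k>0$, and $1/d_i=1/\lambda$ outside the blocks. With blocks $\{1\},\dots,\{m\}$, (\ref{old}) and (\ref{sol}) are equations (7.4) and (7.5) of \cite{Oik12}. With blocks covering all indices they are its (7.8) and (7.9).

\subsection{3-dimensional matrices}\label{sec:3d}

Suppose that each section of an array $(x_{ijk})$, obtained by fixing $k$, has its own constraints of the form (\ref{blocks}). Let $s=\sum_{i,k}u_{ik}$ be the grand total, and use this $s$ to define the $r_i$ of every section. If (\ref{root}) has a root for each section, then (\ref{sol}), applied section by section, gives the most likely array.\footnote{For a zero diagonal this is the formula of \S7.3 of \cite{Oik12}, where the factor $4/\xi_k$ should read $s/\xi_k$.} Indeed, the proof of Theorem~\ref{th:blocks} shows that each section attains its row and column bounds, so that $|\hat X|=s$, and that each section maximizes its own part of $L(X,\hat X)$. Adding over $k$ gives the hypothesis of Lemma~\ref{le:test}.

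\subsection{The root}

The following applies to a matrix and equally to each section of a 3-dimensional array.

\begin{proposition}\label{pr:root}
If $\rho<\sigma/3$, then (\ref{root}) has a root, and $2\sqrt\rho<\lambda<\sqrt{3\sigma/2}$.
\end{proposition}

Since $\sqrt{3/2}<4/3$, this sharpens Propositions 7.1 and 7.2 of \cite{Oik12}, whose upper bound is $4\sqrt\sigma/3$. The first of them needs one correction. It states the lower bound as $2\sqrt{r_{\max}}$ with the maximum taken over all indices, whereas it must be taken over the indices whose diagonal element is fixed, as it is in $\rho$.

\begin{example}
Let $r=(0.1,0.3,0.3,0.3)$ and fix only $x_{11}=0$. At $\lambda^2=81/80$ equation (\ref{old}) reads $7/9-16/9=-1$, so this is the root. It satisfies $4\rho=0.4<\lambda^2<1.5$, but $\lambda^2$ is less than $4\max_ir_i=1.2$.
\end{example}

This completes the derivation of the solutions. It remains to mention the power series used in \cite{Oik12} to approximate the root when the blocks cover all indices. With $\xi=4/\lambda^2$ and $f(z)=\sum_{k=1}^m\sqrt{1-q_kz}$, equation (\ref{old}) is $f(\xi)=m-2$. Take a real $\xi_0<1/\rho$ and put $\delta=f(\xi_0)-m+2$. The Taylor expansion of $\xi=f^{-1}(f(\xi_0)-\delta)$ is
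\begin{equation}\label{series}
\xi=\xi_0+\frac{2}{A}\,\delta-\frac{B}{A^3}\,\delta^2+\cdots,\qquad
A=\sum_{k=1}^m\frac{q_k}{(1-q_k\xi_0)^{1/2}},\quad B=\sum_{k=1}^m\frac{q_k^2}{(1-q_k\xi_0)^{3/2}},
\end{equation}
because $f'(\xi_0)=-A/2$ and $f''(\xi_0)=-B/4$. Convergence is quoted as known in \cite{Oik12}, without saying how good the approximation $\xi_0$ has to be. The next statement, which nothing above depends on, gives a sufficient condition.

\begin{proposition}\label{pr:series}
Suppose the blocks cover all indices and $\rho<\sigma/3$. Then (\ref{series}) converges to $\xi$ whenever $|\delta|<f(\xi_0)-f(1/\rho)$. This holds for all $\xi_0$ close enough to $\xi$ and for all $\xi_0\le\xi$, in particular for the value $\xi_0=9/4$ used in \cite{Oik12}.
\end{proposition}

\section{Conclusion}

Table~\ref{tab} shows where each of the nine solutions has been proved. In every case the logarithms of the proposed elements define a linear function whose maximum over the feasible matrices can be seen by inspecting signs. This works whether or not the total is known, and zero elements need not be removed beforehand.

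\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}\hline
Information & In \cite{Oik12} & Here\\ \hline
\multicolumn{3}{|l|}{\emph{Rectangular matrices}}\\ \hline
Row sums and some column sums known & \S2 & Theorem~\ref{th:sums}, Example~\ref{ex:six}(a)\\
Row sums bounded & \S3 & Theorem~\ref{th:sums}, Example~\ref{ex:six}(b)\\
Total known, row sums bounded & \S4.2 & Theorem~\ref{th:sums}, Example~\ref{ex:six}(c)\\
Total and row sums bounded & \S4.3 & Theorem~\ref{th:sums}, Example~\ref{ex:six}(d)\\
Row and column sums bounded & \S5 & Theorem~\ref{th:sums}, Example~\ref{ex:six}(e)\\
Row sums and elements bounded & \S6.2 & Theorem~\ref{th:elem}\\ \hline
\multicolumn{3}{|l|}{\emph{Square matrices, symmetric information}}\\ \hline
Total known, row and column sums bounded & \S7.1 & Theorem~\ref{th:sums}, Example~\ref{ex:six}(f)\\
Diagonal partly fixed, in 2 or 3 dimensions & \S7.2, \S7.3 & Theorem~\ref{th:blocks}, \S\ref{sec:3d}\\
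Diagonal blocks fixed & \S7.4 & Theorem~\ref{th:blocks}\\ \hline
\end{tabular}
\caption{The nine cases. In the last two the row and column sums may be known or bounded, and the solution is in terms of the root of (\ref{root}).}\label{tab}
\end{table}

\appendix
\section{Proofs of the auxiliary results}

\subsection{Proofs for \S\ref{sec:sums}}

\begin{proof}[Proof of Lemma~\ref{le:test}]
Let $X$ be feasible and put $\theta=|X|/s$. Since $L(X,\hat X)$ is finite, $\hat x_e>0$ wherever $x_e>0$. By $\ln z\le z-1$,
\[
G(X)-L(X,\hat X)=\sum_{x_e>0}x_e\ln\frac{\theta\hat x_e}{x_e}\le\sum_{x_e>0}(\theta\hat x_e-x_e)\le\theta s-|X|=0 .
\]
Hence $G(X)\le L(X,\hat X)\le L(\hat X,\hat X)=G(\hat X)$. If $G(X)=G(\hat X)$, both inequalities in the display are equalities. Then $X=\theta\hat X$, and so $G(X)=\theta G(\hat X)$. When $\hat X$ has two non-zero elements, $G(\hat X)>0$ and therefore $\theta=1$.
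\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:lev}]
If $t=0$, then $\hat y=a\le y$ and $|y|\le|\hat y|$, so $y=\hat y$. Let $t>0$. Dropping the coordinates with $b_i=0$, where both vectors vanish, we have all $\hat y_i>0$. If $y_i>\hat y_i$, then $\hat y_i<b_i$, so $\hat y_i\ge t$. If $y_i<\hat y_i$, then $\hat y_i>a_i$, so $\hat y_i\le t$. Comparing term by term and using $t\le c\le s$,
\[
\sum_i(y_i-\hat y_i)\ln\frac s{\hat y_i}\le\sum_i(y_i-\hat y_i)\ln\frac st=(|y|-c)\ln\frac st\le0 .\qedhere
\]
\end{proof}

\subsection{Proofs for \S\ref{sec:symm}}

\begin{proof}[Proof of Proposition~\ref{pr:root}]
If $\rho=0$ the root is $\sqrt\sigma$, so let $\rho>0$. At $\lambda=2\sqrt\rho$ we have $d_i=\lambda/2$ on a heaviest block and $d_i\le\lambda$ elsewhere, so
\[
\sum_i r_i/d_i\ge(\sigma+\rho)/\lambda>4\rho/\lambda=\lambda .
\]
At $\lambda=\sqrt{3\sigma/2}$ we have $4\rho_i<8\lambda^2/9$, hence $d_i>2\lambda/3$, so
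\[
\sum_i r_i/d_i<3\sigma/(2\lambda)=\lambda .
\]
By continuity there is a root strictly between these two values.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:series}]
With principal square roots, $f$ is holomorphic on $\Omega=\mathbb C\setminus[1/\rho,\infty)$. There $\operatorname{Re}f'<0$, and $\operatorname{Im}f(z)$ has the sign of $-\operatorname{Im}z$. So if $f(z)=f(z')$, the segment from $z$ to $z'$ lies in $\Omega$, and integrating $f'$ along it gives $z=z'$ (the Noshiro--Warschawski argument). Thus $f$ has a holomorphic inverse on the open set $f(\Omega)$.

We claim that $f(\Omega)$ contains the half-plane $\Pi=\{\operatorname{Re}\omega>f(1/\rho)\}$. As $f(0)\in\Pi$ and $\Pi$ is connected, it is enough to show that $f(\Omega)\cap\Pi$ is closed in $\Pi$. Let $f(z_\nu)\to\omega\in\Pi$. The terms of $f(z)$ lie in one closed quadrant, so $|f(z)|\ge|1-\rho z|^{1/2}$, and a subsequence of the $z_\nu$ converges to some $z$. If $z\in[1/\rho,\infty)$, then
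\[
\operatorname{Re}\omega=\sum_{k=1}^m\sqrt{\max(1-q_kz,0)}\le f(1/\rho),
\]
which is false. So $z\in\Omega$ and $\omega=f(z)$, proving the claim.

The Taylor series of $f^{-1}$ about $f(\xi_0)$ therefore converges to $f^{-1}$ in the open disc of radius $f(\xi_0)-f(1/\rho)$. By Proposition~\ref{pr:root} and $\sigma\le1$ we have $8/3<\xi<1/\rho$, so $f(\xi)>f(1/\rho)$. Hence $\delta=f(\xi_0)-f(\xi)$ satisfies the stated condition when $\xi_0\le\xi$ and when $\xi_0$ is close to $\xi$.
\end{proof}

\end{document}
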